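# On the accuracy and the cost of an inexact Gauss-Newton method for ill-posed least-squares problems with simple bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze a matrix-free Gauss-Newton method for nonlinear least-squares problems with simple bounds, or other convex constraints, in Hilbert spaces. We assume that the sought point has residual at most a known level $\delta$, that the Jacobian satisfies a relative Lipschitz condition, and that the initial error and a radius parameter are small. No bound on the pseudoinverse, error bound, source condition or nondegeneracy is required. In every seminorm simultaneously, the final error is within an absolute constant of a local minimax lower bound. The total number of Jacobian-vector products satisfies a bound that no deterministic method can improve in the worst case. If the problem has a Hölder modulus of stability, with any exponent, the residuals decrease superlinearly down to the level $\delta$, and $O(\log\log(1/\delta))$ iterations suffice.

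**Keywords:** bound-constrained least-squares, inexact Gauss-Newton methods, ill-posed problems, forcing terms, complexity.

## 1 Introduction

We consider the problem

$$\min_{x\in\Omega}\ \tfrac12\|\Theta(x)\|^2, \tag{BCLS}$$

where $\Theta$ acts between real Hilbert spaces $X$ and $Y$, has derivative $J$, and $\Omega\subset X$ is convex. The model case is a box $\{l\le x\le u\}$ in $\mathbb R^n$ or $L^2$. Given $x_0\in\Omega$ and $\delta>0$, we want to approximate a point $x^*\in\Omega$ with $\|\Theta(x^*)\|\le\delta$. Typically $\Theta=F-y$ and $\delta$ bounds the error in the data $y$.

For large problems, Porcelli [19] proposed to compute a Gauss-Newton step by truncated Conjugate Gradients (CG) and to project it onto the box. At a zero-residual solution where $J$ has full column rank, suitable forcing terms then give quadratic convergence. Full rank can be replaced by a Lipschitzian error bound if constrained subproblems are solved [16]. For projected steps, only linear convergence is obtained under the error bounds of [2].

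The constants in these results depend on $\|J^+\|$ or on the constant of the error bound. Many problems that are large enough to need iterative linear algebra are discretized inverse problems, for which these constants blow up. A small residual then no longer implies a small error. This raises three questions: how accurate is the computed point, does fast convergence survive, and how much iterative linear algebra is needed in total?

Without constraints, inexact Newton regularization goes back to Hanke and Rieder, see [6, 20]. Optimal error rates under Hölder source conditions were proved for the Levenberg-Marquardt method in [7] and for several linear inner iterations in [11]. With convex constraints or penalties, convergence of Levenberg-Marquardt schemes was shown in [1, 14]. Rates for related schemes are known for linear problems [5, 12], and for nonlinear Landweber iterations under a benchmark source condition [13]. Rates are also known for variational regularization, see [15], and for Newton methods that solve a new variational problem centred at $x_0$ in each iteration [10]. We know of no result for constrained nonlinear problems that answers the three questions together.

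We answer them locally under the relative Lipschitz condition

$$\|(J(x)-J(y))h\|\le K\|x-y\|\,\|J(y)h\|,\qquad h\in X, \tag{1}$$

which is customary in this area [8, 11]. Let $A=J(x^*)$ and $R(x)=\|x-x_0\|^2$, and define for $s>0$

$$\begin{gathered}\mathcal S(s)=\{x\in\Omega:\ R(x)\le R(x^*),\ \|A(x-x^*)\|\le s\},\\ \omega(s)=\operatorname{diam}\mathcal S(s),\qquad \psi(s)=R(x^*)-\min_{\mathcal S(s)}R .\end{gathered} \tag{2}$$

The points of $\mathcal S(\delta)$ are feasible, fit the data to within $O(\delta)$, and are at least as close to $x_0$ as $x^*$ is. Our results are as follows.

1. **Accuracy.** The final error belongs to $C(\mathcal S(\delta)-\mathcal S(\delta))$. In every seminorm it is therefore at most a constant times the diameter of $\mathcal S(\delta)$, and no method can do essentially better on this set (Theorem 3.1 and Proposition 3.1).
2. **Fast convergence.** Until the noise level is reached, the residual contracts in iteration $k$ by a factor $\min\{1/2,\ O((k+1)\,\omega(\|\Theta(x_k)\|))\}$ (Theorem 3.2).
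3. **Cost.** If $\|J\|\le M$, the whole run uses $O(M\sqrt{\psi(\delta)}/\delta)$ projections and products with $J$ and $J^*$ (Theorem 3.2). This matches Nemirovsky's worst-case lower bound for unconstrained linear equations [18].

The method does not know $\omega$ or $\psi$. The first statement holds for all steps that pass a computable test, including truncated CG steps that leave the active set unchanged.

Condition (1) holds near a point where a Lipschitz Jacobian has full column rank. It forces the null space of $J$ to be constant, so general underdetermined maps are not covered. Example 3.4 shows that the first statement can fail for them. We assume exact arithmetic and do not optimize constants.

We write $\Theta_k=\Theta(x_k)$, $J_k=J(x_k)$ and $\ell_k(x)=\Theta_k+J_k(x-x_k)$. The letter $C$ denotes absolute constants.

## 2 Description of the method

The analysis allows a penalty in addition to the constraints. Let $g:X\to[0,\infty]$ be convex and lower semicontinuous, with domain $\Omega$ and $g(x_0)=0$. From now on we set

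$$R(x)=\|x-x_0\|^2+g(x),\qquad P(z)=\operatorname*{argmin}_{x}\{\|x-z\|^2+g(x)\},$$

and use this $R$ in (2). For simple bounds, $g$ is the indicator function of the box and $P$ is the projection onto it. In general $P$ is nonexpansive and is the gradient of a convex function $\Phi$. By strong convexity,

$$E(x,z):=\|x-z\|^2+g(x)-\|P(z)-z\|^2-g(P(z))\ \ge\ \|x-P(z)\|^2 . \tag{3}$$

Note that $P(x_0)=x_0$ and $E(x,x_0)=R(x)$.

As in Bregman and dual gradient iterations [1, 12, 14], we store an unprojected point $z_k$, starting from $z_0=x_0$. The map $\Theta$ and its derivative are evaluated only at the feasible points $x_k=P(z_k)$.

> **Algorithm 2.1: $k$-th iteration**
>
> Input: $z_k$, $x_k=P(z_k)$, $\delta,\tau,\Delta>0$, $\eta\in(0,1)$. Let $\Delta_k=\Delta/(k+1)$.
>
> 1. If $\|\Theta_k\|\le\tau\delta$, stop.
> 2. Find $t>0$, $\bar x\in\Omega$ and $r\in Y$ such that, with $z^+=z_k-tJ_k^*r$,
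> $$\|r-\ell_k(\bar x)\|\le\delta, \tag{4}$$
> $$2E(\bar x,z^+)\le t\|r\|^2+\|\bar x-P(z^+)\|^2, \tag{5}$$
> $$\|r\|\ge\max\{16\delta,\ \eta_k\|\Theta_k\|\},\qquad \eta_k=\min\{\eta,\ \|\bar x-x_k\|/\Delta_k\}. \tag{6}$$
> 3. Set $z_{k+1}=z^+$ and $x_{k+1}=P(z^+)$.

A triple $(t,\bar x,r)$ satisfying (4)–(6) is called an *admissible step*, and the one taken is denoted by $(t_k,\bar x_k,r_k)$. Conditions (4) and (5) describe an inexact Levenberg-Marquardt step with parameter $1/t$. Condition (5) is modelled on the relative error test of Solodov and Svaiter [21].

Condition (6) prevents oversolving. The forcing term $\eta_k$ may be small only if the step is short compared with the radius $\Delta_k$. Tying the forcing term to the step length is familiar from affine invariant Newton methods [3].

To compute admissible steps, let $M\ge\|J_k\|$ and consider

$$\phi_t(r)=\tfrac12\|r\|^2-\langle\Theta_k-J_kx_k,r\rangle+t^{-1}\Phi(z_k-tJ_k^*r).$$

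This function is 1-strongly convex. Its gradient

$$\nabla\phi_t(r)=r-\ell_k\big(P(z_k-tJ_k^*r)\big) \tag{7}$$

has Lipschitz constant $\Lambda=1+tM^2$. One evaluation costs a product with $J_k$, a product with $J_k^*$ and an application of $P$.

We use the method OGM-G of Kim and Fessler [17]. For a convex function $\phi$ with $\Lambda$-Lipschitz gradient, $N$ of its steps from $r^{(0)}$ give

$$\|\nabla\phi(r^{(N)})\|^2\le 4\Lambda\,\big(\phi(r^{(0)})-\inf\phi\big)/(N+1)^2 .$$

The bound extends to Hilbert spaces by restricting $\phi$ to the span of $r^{(0)}$ and the computed gradients. Since $\phi_t-\inf\phi_t\le\frac12\|\nabla\phi_t\|^2$, a *cycle* of $\lceil\sqrt{8\Lambda}\,\rceil$ steps halves $\|\nabla\phi_t\|$.

> **Algorithm 2.2: computing the step**
>
> 1. Set $t=M^{-2}$ and $r=0$.
> 2. Starting from $r$, run cycles of OGM-G on $\phi_t$ until $\|\nabla\phi_t(r)\|\le\delta$. Set $\bar x=P(z_k-tJ_k^*r)$.
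> 3. If the trial $(t,\bar x,r)$ satisfies (6), store it, replace $(t,r)$ by $(2t,r/2)$ and go to Step 2. Otherwise return the last stored trial.

Every trial satisfies (4), by (7). It also satisfies (5), because $\bar x=P(z^+)$. The freedom to take $\bar x\ne P(z^+)$ will be used for CG steps in Lemma 3.6.

## 3 Convergence analysis

Let $\rho=R(x^*)^{1/2}$ and $L=\{x\in\Omega:\|x-x^*\|\le2\rho+\Delta\}$. For simple bounds, $\rho=\|x_0-x^*\|$. The following assumptions are in force in all lemmas.

**Assumption 1** *The point $x^*\in\Omega$ satisfies $\|\Theta(x^*)\|\le\delta$.*

**Assumption 2** *$\Theta$ is differentiable on $L$, $\|J\|\le M$ on $L$, and (1) holds for all $x,y\in L$.*

**Assumption 3** *$K(\rho+\Delta)\le\eta/300$.*

**Lemma 3.1** *For $x,y,a\in L$,*

$$\|\Theta(x)-\Theta(y)-J(a)(x-y)\|\le\tfrac K2\big(\|x-a\|+\|y-a\|\big)\|J(a)(x-y)\|. \tag{8}$$

*Moreover, $J(x)=(I+Q(x))A$ with $\|Q(x)\|\le K\|x-x^*\|$.*

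*Proof.* Integrating (1) along the segment from $y$ to $x$ gives (8). By (1), the formula $Q(x)Ah=(J(x)-A)h$ defines an operator on the range of $A$ with the stated bound. Extend it by continuity, and by zero on the orthogonal complement. □

The next lemma replaces a source condition. It is related to the observation in [4] that some variational source condition always holds.

**Lemma 3.2** *Let $s>0$. Then $\omega(s)\le2\sqrt{\psi(s)}$. Moreover, there is $w\in Y$ with $2s\|w\|\le\psi(s)$ such that, for all $x\in\Omega$, $v\in Y$ and $z=x_0-A^*v$,*

$$2\langle w-v,A(x-x^*)\rangle\ge E(x^*,z)-E(x,z)+\tfrac12\|x-x^*\|^2-2\psi(s). \tag{9}$$

*Proof.* Write $\psi=\psi(s)$. Let $\hat x$ minimize $R$ subject to $\|A(x-x^*)\|\le s$, so that $\hat x\in\mathcal S(s)$ and $R(\hat x)=\rho^2-\psi$. Strong convexity gives $\|x-\hat x\|^2\le R(x)-R(\hat x)\le\psi$ for $x\in\mathcal S(s)$. This proves the first claim.

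The point $x^*$ satisfies the constraint strictly. Hence Fenchel duality provides $w$ such that

$$\rho^2-\psi=\inf_xH(x)-2s\|w\|,\qquad H(x):=R(x)+2\langle w,A(x-x^*)\rangle .$$

Since $H(x^*)=\rho^2$, we have $2s\|w\|\le\psi$. Furthermore,

$$\rho^2-\psi\le H\big(\tfrac12(x+x^*)\big)\le\tfrac12H(x)+\tfrac12\rho^2-\tfrac14\|x-x^*\|^2 ,$$

so $H(x)-\rho^2\ge\frac12\|x-x^*\|^2-2\psi$. Subtracting the identity

$$E(x,z)-E(x^*,z)=R(x)-\rho^2+2\langle v,A(x-x^*)\rangle \tag{10}$$

gives (9). □

**Lemma 3.3** *Let $s>0$, $a,b\ge1$ and $x=P(x_0-A^*v)$. If $\|v\|\le a\psi(s)/s$ and $\|A(x-x^*)\|\le bs$, then*

$$x-x^*\in4ab\,\big(\mathcal S(s)-\mathcal S(s)\big).$$

*Proof.* In (10) we have $E(x,z)=0$, so $R(x)\le\rho^2+2ab\,\psi(s)$. Let $\hat x$ be as above and $\lambda=1/(4ab)$. Put

$$y'=\tfrac12\hat x+\tfrac12x^*,\qquad y=\tfrac12\hat x+\lambda x+(\tfrac12-\lambda)x^* .$$

By convexity, $R(y)\le\rho^2-\frac12\psi(s)+\frac12\psi(s)$ and $\|A(y-x^*)\|\le\frac s2+\frac s4$. Thus $y,y'\in\mathcal S(s)$, and $x-x^*=(y-y')/\lambda$. □

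### 3.1 Properties of admissible steps

We use the notation

$$e_k=x_k-x^*,\qquad h_k=\bar x_k-x^*,\qquad \bar p_k=\bar x_k-x_k,$$
$$E_k=E(x^*,z_k),\qquad \epsilon_k=K(\|e_k\|+\Delta_k)/\eta .$$

We begin with a monotonicity property of the kind introduced by Hanke [6].

**Lemma 3.4** *Along any sequence of admissible steps, $\|e_k\|\le\rho$, $\|\ell_k(x^*)\|\le\|r_k\|$, and*

$$\|r_k-J_kh_k\|\le2\delta+4\epsilon_k\|r_k\|\le\tfrac14\|r_k\|, \tag{11}$$

$$E_{k+1}+E(\bar x_k,z_k)+\tfrac12t_k\|r_k\|^2\le E_k . \tag{12}$$

*In particular, $\sum_k\|\bar p_k\|^2\le\rho^2$ and $\sum_kt_k\|r_k\|^2\le2\rho^2$.*

*Proof.* We have $E_0=\rho^2$. Suppose inductively that $E_k\le\rho^2$. Then $\|e_k\|\le\rho$ by (3), and $\epsilon_k\le1/300$. Put $\xi=\ell_k(x^*)$.

If $\|r_k\|\ge\eta\|\Theta_k\|$, then (8) gives

$$\|\Theta(x^*)-\xi\|\le\tfrac K2\|e_k\|\,\|\xi-\Theta_k\|\le\epsilon_k(\|\xi\|+\|r_k\|).$$

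Otherwise (6) gives $\|\bar p_k\|\|\Theta_k\|\le\Delta_k\|r_k\|$. Hence $\|\bar p_k\|\le\Delta_k$ and $\bar x_k\in L$. By (4) and (6), $\|\ell_k(\bar x_k)\|\le2\|r_k\|\le2\|\Theta_k\|$. Two applications of (8) with $a=x_k$ yield

$$\|\Theta(\bar x_k)-\ell_k(\bar x_k)\|\le\tfrac32K\|\bar p_k\|\|\Theta_k\|\le\tfrac32\epsilon_k\|r_k\|,$$
$$\|\Theta(x^*)-\Theta(\bar x_k)-\xi+\ell_k(\bar x_k)\|\le\tfrac12\epsilon_k(\|\xi\|+2\|r_k\|).$$

In both cases $\|\xi\|\le\delta+\epsilon_k(\|\xi\|+3\|r_k\|)$. Since $\delta\le\|r_k\|/16$, this gives first $\|\xi\|\le\|r_k\|$ and then $\|\xi\|\le\delta+4\epsilon_k\|r_k\|$. Now (11) follows from (4) and $J_kh_k=\ell_k(\bar x_k)-\xi$.

By the definition of $E$ and by (11),

$$\big[E_k-E(\bar x_k,z_k)\big]-\big[E_{k+1}-E(\bar x_k,z_{k+1})\big]=2t_k\langle J_kh_k,r_k\rangle\ge\tfrac32t_k\|r_k\|^2 .$$

Moreover, (3) and (5) imply

$$\|\bar x_k-x_{k+1}\|^2\le E(\bar x_k,z_{k+1})\le t_k\|r_k\|^2 . \tag{13}$$

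This proves (12) and completes the induction. Summing (12) and using (3) gives the last claims. □

Put $Q_k=Q(x_k)$ and $q_k=(I+Q_k)^*r_k$. Then

$$z_k=x_0-A^*v_k,\qquad v_k=\sum_{i<k}t_iq_i .$$

The central estimate says that $v_k$ never exceeds the size permitted by Lemma 3.3, whatever the number and the lengths of the steps.

**Lemma 3.5** *Let steps $0,\dots,k-1$ be admissible, and let $s\ge\delta$ satisfy $16s\le\|r_i\|$ for all $i<k$. Then*

$$\|v_k\|\le1000\,\frac{\psi(s)}s,\qquad t_i\|r_i\|\le2400\,\frac{\psi(s)}s\quad(i<k). \tag{14}$$

*Proof.* The assumptions and conditions (4)–(6) remain true when $\delta$ is replaced by $s$. We may therefore take $s=\delta$ and write $\psi=\psi(\delta)$. Let $w$ be given by Lemma 3.2. Define $w_j=w-v_j$, $T_j=\sum_{i<j}t_i$ and

$$W_j^2=\|w_j\|^2+\frac16\sum_{i<j}t_i\big(E_{i+1}+\|h_i\|^2+t_i\|r_i\|^2\big).$$

We first prove that

$$W_j\le\psi/\delta+8\delta T_j,\qquad j\le k. \tag{15}$$

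Fix $j$, put $W=\max_{i\le j}W_i$, and let $i<j$. Since $w_{i+1}=w_i-t_iq_i$,

$$\|w_i\|^2-\|w_{i+1}\|^2=2t_i\langle w_{i+1},q_i\rangle+t_i^2\|q_i\|^2 . \tag{16}$$

From (11) and $\|Q_i\|\le\epsilon_i$ we get $\|Ah_i\|\le2\|r_i\|$ and

$$\|q_i-Ah_i\|=\|Q_i^*r_i+(r_i-J_ih_i)+Q_iAh_i\|\le2\delta+7\epsilon_i\|r_i\| .$$

Also $\|r_i\|^2-\|q_i\|^2\le3\epsilon_i\|r_i\|\|q_i\|$ and $t_i\|q_i\|\le2W$. We insert these bounds in (16) and apply (9) with $v=v_{i+1}$ and $x=\bar x_i$. The result is

$$\|w_i\|^2-\|w_{i+1}\|^2\ge t_i\Gamma_i-2t_i\psi-W\big(4t_i\delta+20\epsilon_it_i\|r_i\|\big), \tag{17}$$

where

$$\Gamma_i=G+a-E(\bar x_i,z_{i+1}),\qquad G=E_{i+1}+\tfrac12\|h_i\|^2,\qquad a=t_i\|r_i\|^2 .$$

Let $d=\|\bar x_i-x_{i+1}\|^2$. Then $d\le a$ by (13), and $d\le(\|h_i\|+\|e_{i+1}\|)^2\le3G$. Hence (5) gives

$$\Gamma_i\ge G+\frac{a-d}2\ge G+\frac{a-d}6\ge\frac G2+\frac a6\ge\frac16\big(E_{i+1}+\|h_i\|^2+t_i\|r_i\|^2\big).$$

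Summing (17) up to the index at which the maximum $W$ is attained, we obtain

$$W^2\le\|w\|^2+2\psi T_j+4\delta T_jW+20W\sum_{i<j}\epsilon_it_i\|r_i\| .$$

The last sum contains all effects of the nonlinearity. We use $\|e_i\|\le\|h_i\|+\|\bar p_i\|$. The Cauchy-Schwarz inequality, Lemma 3.4 and the definition of $W_j$ give

$$\sum_{i<j}\|h_i\|t_i\|r_i\|\le\sqrt{12}\,\rho W,\qquad \sum_{i<j}\|\bar p_i\|t_i\|r_i\|\le\sqrt6\,\rho W,\qquad \sum_{i<j}\Delta_it_i\|r_i\|\le\pi\Delta W .$$

Thus $\sum_{i<j}\epsilon_it_i\|r_i\|\le6K(\rho+\Delta)W/\eta\le W/50$. Since $4\delta T_jW\le W^2/4+16\delta^2T_j^2$, it follows that

$$W^2\le4\|w\|^2+8\psi T_j+64\delta^2T_j^2\le(\psi/\delta+8\delta T_j)^2 .$$

This proves (15).

Next we show that $T_k\le120\,T$, where $T=\psi/\delta^2$. We may suppose that $T_j\le T<T_{j+1}$ for some $j<k$. By (15), $\|w_j\|\le9\psi/\delta$. By (12), and by (9) with $v=v_j$ and $x=\bar x_j$,

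$$\tfrac12t_j\|r_j\|^2\le E_j-E(\bar x_j,z_j)\le2\psi+4\|w_j\|\|r_j\| .$$

As $\|r_j\|\ge16\delta$, we get $t_j\le5T$. Therefore $T_{j+1}\le6T$ and $W_{j+1}\le49\psi/\delta$.

The $E_i$ decrease, so $T_{j+1}E_{j+1}\le6W_{j+1}^2$, which gives $E_{j+1}\le6\cdot49^2\psi$. Summing (12) over the remaining steps yields $128\delta^2(T_k-T_{j+1})\le E_{j+1}$. Hence $T_k\le120\,T$.

Now (15) gives $W_k\le961\psi/\delta$. The claims follow from $\|v_k\|\le\|w\|+W_k$ and $t_i\|r_i\|\le\sqrt6\,W_k$. □

The following lemma relates admissibility to the CG steps of [19]. Let $g$ be the indicator function of a box in $\mathbb R^n$, and let $D$ be the coordinate projector onto the variables with $l_i<(z_k)_i<u_i$. Alternatively, let $g=0$ and $D=I$ in any Hilbert space. Put $B=J_kD$, and let $p^{(0)}=0,p^{(1)},\dots$ be the CG iterates for $\min_p\|\Theta_k+Bp\|$.

**Lemma 3.6** *Let $p\ne p^{(N)}$ lie on the segment $[p^{(N)},p^{(N+1)}]$. There are $t>0$ and a convex combination $\bar p$ of $p^{(0)},\dots,p^{(N)}$ such that $r=\Theta_k+B\bar p$ satisfies*

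$$p=-tB^*r,\qquad\|p-\bar p\|^2\le t\|r\|^2,\qquad\|r\|\ge\|\Theta_k+Bp^{(N)}\| .$$

*Suppose that $\|\Theta_k+Bp^{(N)}\|\ge\max\{16\delta,\eta\|\Theta_k\|\}$, that $x_k+\bar p\in\Omega$, and that $P(z_k-tJ_k^*r)=x_k+p$. Then $(t,x_k+\bar p,r)$ is admissible.*

*Proof.* Let $s_j=-B^*(\Theta_k+Bp^{(j)})$. We recall from [9] that $p^{(j+1)}=p^{(j)}+a_jd_j$, where

$$a_j=\frac{\|s_j\|^2}{\|Bd_j\|^2},\qquad d_j=\sum_{i\le j}\frac{\|s_j\|^2}{\|s_i\|^2}\,s_i .$$

The $s_j$ are mutually orthogonal, and so are $Bd_0,\dots,Bd_N$ and $\Theta_k+Bp^{(N+1)}$.

Write $p=\sum_{j\le N}\hat a_jd_j$, with $\hat a_j=a_j$ for $j<N$ and $0<\hat a_N\le a_N$. Expanding the $d_j$ gives $p=\sum_{i\le N}\lambda_is_i$ with $\lambda_i>0$ and

$$t:=\sum_i\lambda_i=\sum_j\hat a_j\|d_j\|^2/\|s_j\|^2 .$$

Set $\bar p=t^{-1}\sum_i\lambda_ip^{(i)}$. Then $p=-tB^*r$.

We can write $p-\bar p=\sum_jc_j\hat a_jd_j$ with $c_N=1$, and then $p^{(N+1)}-\bar p=\sum_jc_ja_jd_j$. By the Cauchy-Schwarz inequality and orthogonality,

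$$\|p-\bar p\|^2\le t\sum_jc_j^2\hat a_j\|s_j\|^2\le t\sum_jc_j^2a_j^2\|Bd_j\|^2\le t\|r\|^2 .$$

The lower bound on $\|r\|$ is the minimizing property of $p^{(N)}$.

Under the additional hypotheses, (4) and (6) are immediate. The vector $z^+-P(z^+)$ vanishes on the free variables and $p-\bar p$ vanishes on the others. Hence $E(x_k+\bar p,z^+)=\|p-\bar p\|^2$, which gives (5). □

The lemma includes Steihaug-Toint points. Its last two hypotheses are automatic without constraints, so truncated Newton-CG steps are a special case.

### 3.2 Accuracy, convergence rate and cost

**Theorem 3.1** *Let Assumptions 1–3 hold. If $x_k$ is obtained by admissible steps and $\|\Theta_k\|\le\tau\delta$, then*

$$x_k-x^*\in8000(\tau+1)\,\big(\mathcal S(\delta)-\mathcal S(\delta)\big).$$

*Consequently, for every seminorm $|\cdot|$ on $X$, possibly taking the value $+\infty$,*

$$|x_k-x^*|\le8000(\tau+1)\operatorname{diam}_{|\cdot|}\mathcal S(\delta). \tag{18}$$

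*Proof.* By (8), $\|Ae_k\|\le2\|\Theta_k-\Theta(x^*)\|\le2(\tau+1)\delta$. Apply Lemmas 3.5 and 3.3 with $s=\delta$, $a=1000$ and $b=2(\tau+1)$. □

The bound (18) is optimal up to its constant in the following local minimax sense. This remains so for methods that are told the bound $R\le R(x^*)$.

**Proposition 3.1** *Let $\Theta=F-y$ satisfy Assumptions 2 and 3, with $y=F(x^*)$. Every $x\in\mathcal S(\delta/2)$ satisfies $\|F(x)-y\|\le\delta$. For any estimate $\tilde x\in X$ and any seminorm,*

$$\sup_{x\in\mathcal S(\delta/2)}|\tilde x-x|\ge\tfrac14\operatorname{diam}_{|\cdot|}\mathcal S(\delta).$$

*Proof.* We have $\mathcal S(\delta/2)\subset L$, and (8) gives $\|F(x)-y\|\le(1+K\rho)\delta/2\le\delta$. By convexity, $\mathcal S(\delta/2)$ contains $\frac12(x^*+\mathcal S(\delta))$. The triangle inequality completes the proof. □

We now turn to the complete method.

**Theorem 3.2** *Let Assumptions 1–3 hold with $\eta=1/5$. Run Algorithm 2.1 with $\tau=40$ and with steps computed by Algorithm 2.2. Then the method is well defined and stops after finitely many iterations. Moreover:*

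*i) The final iterate satisfies (18).*

*ii) In every iteration, either $\|\Theta_{k+1}\|\le40\delta$ or*

$$\|\Theta_{k+1}\|\le\min\Big\{\frac12,\ \frac{C(k+1)}{\Delta}\,\omega(\|\Theta_k\|)\Big\}\,\|\Theta_k\| . \tag{19}$$

*iii) The total number of applications of $P$ and of products with the operators $J_k$ and $J_k^*$ is at most $CM\sqrt{\psi(\delta)}/\delta$.*

*Proof.* Fix an iteration with $\|\Theta_k\|>40\delta$, and let $r(t)$ be the minimizer of $\phi_t$. By strong convexity, a trial with parameter $t$ satisfies $\|r-r(t)\|\le\delta$.

For $t=M^{-2}$ we have $\|\Theta_k\|=\|\nabla\phi_t(0)\|\le2\|r(t)\|$. The first trial therefore has $\|r\|\ge\frac{19}{40}\|\Theta_k\|$ and is admissible. By Lemma 3.4, every admissible trial has $128\delta^2t\le\rho^2$. Hence Algorithm 2.2 returns an admissible step after finitely many trials. Let $(2t_k,\bar x',r')$ be the rejected trial.

By (7) and the monotonicity of $P$,

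$$\langle r(t)-r(2t),\,2r(2t)-r(t)\rangle\ge0 .$$

Thus $\|r(t)\|^2+2\|r(2t)\|^2\le3\|r(t)\|\|r(2t)\|$, that is, $\|r(2t)\|\le\|r(t)\|\le2\|r(2t)\|$. It follows that

$$\|r_k\|\le2\|r'\|+3\delta,\qquad\|r'\|\le\|r_k\|+2\delta . \tag{20}$$

We have $\bar x_k=x_{k+1}$ and $\|\bar p_k\|\le\rho$. By (6), $\|\bar p_k\|\|\Theta_k\|\le(\rho/\eta+\Delta)\|r_k\|$. So (4) and (8) give

$$\|\Theta_{k+1}-r_k\|\le\delta+\tfrac K2\|\bar p_k\|\big(2\|r_k\|+\|\Theta_k\|\big)\le\tfrac1{10}\|r_k\| . \tag{21}$$

If $\|r'\|<16\delta$, then (20) and (21) give $\|\Theta_{k+1}\|\le40\delta$, and the method stops. Otherwise we call the iteration *regular*. In a regular iteration, (20), (21) and the failure of (6) give

$$\|r_k\|\le2.2\|r'\|,\qquad\|\Theta_{k+1}\|\le2.5\|r'\|,\qquad\|r'\|<\min\Big\{\frac15,\frac{\|\bar x'-x_k\|}{\Delta_k}\Big\}\|\Theta_k\| . \tag{22}$$

Hence $\|\Theta_{k+1}\|\le\frac12\|\Theta_k\|$. If $k\ge1$, then (21) for the previous iteration also gives

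$$\|r_k\|\le\tfrac12\|r_{k-1}\| . \tag{23}$$

All iterations except possibly the last are regular. Therefore the method terminates, and i) follows from Theorem 3.1.

To prove ii), let iteration $k$ be regular. By (22), it suffices to show that $x_k$ and $\bar x'$ both lie within $C\omega(\|\Theta_k\|)$ of $x^*$.

By (21) and (23), the steps preceding iteration $k$ remain admissible when $\delta$ is replaced by $\|\Theta_k\|/40$. Theorem 3.1 at this level gives $\|e_k\|\le C\omega(\|\Theta_k\|)$.

Next take $s=\|r_k\|/16$, which is allowed in Lemma 3.5 by (6) and (23). We have $\bar x'=P(x_0-A^*v')$ with

$$v'=v_k+2t_k(I+Q_k)^*r' .$$

Lemma 3.5, applied with indices $k$ and $k+1$, and (20) give $\|v'\|\le C\psi(s)/s$. By Lemma 3.4,

$$\|A(\bar x'-x^*)\|\le2\|\ell_k(\bar x')-\ell_k(x^*)\|\le2(\|r'\|+\delta+\|r_k\|)\le Cs .$$

Lemma 3.3 now yields $\|\bar x'-x^*\|\le C\omega(s)\le C\omega(\|\Theta_k\|)$. This proves ii).

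To prove iii), let $T=\psi(\delta)/\delta^2$ and consider an admissible trial $(t,\bar x,r)$. It could have been taken as the step, so Lemma 3.5 gives

$$t\|r\|/\delta\le CT. \tag{24}$$

The next trial starts from $r/2$, where

$$\|\nabla\phi_{2t}(r/2)\|=\|r/2-\ell_k(\bar x)\|\le\|r\| .$$

That trial needs at most $\lceil\log_2(\|r\|/\delta)\rceil$ cycles, each with at most $CM\sqrt t$ gradient evaluations. Its cost is therefore at most

$$CM\sqrt t\,(\|r\|/\delta)^{1/4}\le CM(tT)^{1/4}.$$

The first trial of an iteration obeys the same bound in terms of its own $t$ and $r$, because there $M\sqrt t=1$ and $\|\Theta_k\|\le3\|r\|$.

Since $t$ doubles between trials, iteration $k$ costs at most

$$CM(t_kT)^{1/4}\le CM\sqrt T\,(\delta/\|r_k\|)^{1/4},$$

where we used (24) again. By (23) and $\|r_k\|\ge16\delta$, the sum of $(\delta/\|r_k\|)^{1/4}$ over all iterations is at most $C$. □

The bound in iii) is sharp in the worst case. Consider linear equations in Hilbert space with $\|A\|\le M$ and a solution within distance $\rho$ of $x_0$. When $M\rho/\varepsilon$ is large, every deterministic method needs at least a constant multiple of $M\rho/\varepsilon$ products with $A$ and $A^*$ to guarantee residual $\varepsilon$ on this class [18]. Since $\psi\le\rho^2$, the linear dependence on $M\sqrt{\psi(\delta)}/\delta$ cannot be reduced. On individual problems, in particular well-conditioned ones, CG steps can be much cheaper.

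**Corollary 3.1** *Let the hypotheses of Theorem 3.2 hold for $\Theta=F-y$, with $F$, $g$, $x_0$, $x^*$, $M$ and $\Delta$ fixed as $y$ and $\delta$ vary.*

*i) If $x^*$ minimizes $R$ among the points of $L$ with $F(x)=F(x^*)$, then the final iterate converges to $x^*$ in norm as $\delta\to0$.*

*ii) Suppose that $\omega(s)\le cs^\beta$ for some $c,\beta>0$. For each $\beta'\in(0,\beta)$ there is $c'$, independent of $\delta$, such that*

$$\|\Theta_{k+1}\|\le\max\{40\delta,\ c'\|\Theta_k\|^{1+\beta'}\}.$$

*The method evaluates $\Theta$ and $J$ at $O(\log\log(1/\delta))$ points.*

*iii) Suppose that $x^*=P(x_0+(A^*A)^\mu f)$ with $0<\mu\le\frac12$ and $f\in X$ of any size. Then ii) applies with $\beta=2\mu/(1+2\mu)$. The final error and the number of products are at most, respectively,*

$$C\|f\|^{\frac1{1+2\mu}}\,\delta^{\frac{2\mu}{1+2\mu}}\qquad\text{and}\qquad CM\big(\|f\|/\delta\big)^{\frac1{1+2\mu}} .$$

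*Proof.* i) As $s\to0$, every weak limit point $x$ of the minimizers $\hat x$ in Lemma 3.2 satisfies $A(x-x^*)=0$ and $R(x)\le\rho^2$. Then $x\in L$, and $F(x)=F(x^*)$ by (8). Hence $R(x)=\rho^2$. Weak lower semicontinuity gives $\psi(s)\to0$, and so $\omega(s)\to0$.

ii) Before termination, $k\le\log_2(\|\Theta_0\|/\|\Theta_k\|)$ and $\|\Theta_0\|\le2M\rho$. Inserting these bounds in (19) gives the recursion. After a number of halvings independent of $\delta$, the recursion forces doubly exponential decrease.

iii) Let $x\in\mathcal S(s)$, $h=x-x^*$ and $b=(\|f\|s^{2\mu})^{1/(1+2\mu)}$. We use (3) at $z=x_0+(A^*A)^\mu f$, the interpolation inequality and Young's inequality:

$$\rho^2-R(x)\le-2\langle(A^*A)^\mu f,h\rangle-\|h\|^2\le2b^{1+2\mu}\|h\|^{1-2\mu}-\|h\|^2\le2b^2 .$$

Thus $\psi(s)\le2b^2$ and $\omega(s)\le2\sqrt2\,b$. Apply Theorem 3.2. □

In the full column rank setting of [19], let $\|J^+\|\le\nu$ and let $J$ have Lipschitz constant $2\gamma_D$. Then (1) holds with $K=2\gamma_D\nu$, and $\omega(s)\le2\nu s$. The error is $O(\delta)$, and (19) is quadratic convergence up to the factor $k+1$.

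### 3.3 Examples

The first two examples show what the constraints contribute. In both we suppose that the hypotheses of Theorem 3.2 hold.

**Example 3.1** Let $X=Y$ be $L^2$ on the circle and let $B$ be Gaussian convolution. Let $F(x)=\sigma(Bx)$ pointwise, where $\sigma'$ is Lipschitz and bounded below by a positive constant. Since $B:L^2\to L^\infty$ is bounded, (1) holds.

Take the bound $x\ge0$ and $x_0=0$, and let $x^*$ be the positive part of a trigonometric polynomial that changes sign. The range of $A^*$ contains all trigonometric polynomials, so Corollary 3.1 iii) applies with $\mu=\frac12$. The method reaches error $O(\sqrt\delta)$ with $O(\delta^{-1/2})$ products and $O(\log\log(1/\delta))$ iterations. Without the bound, $x^*$ satisfies no Hölder source condition, because it is not analytic.

**Example 3.2** Let $X=\ell^2$ and $x_0=0$. Let $g(x)=2\|x\|_1$ for $x\ge0$, and $g=\infty$ otherwise. Suppose that $A$ is injective and $x^*=P(z)$ with $z=A^*w$.

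The set $I=\{i:z_i>\frac12\}$ is finite, and $x^*$ vanishes outside it. For $x\in\mathcal S(s)$, (10) gives

$$\sum_{i\notin I}x_i\le E(x,z)\le2\|w\|s .$$

As $A$ is bounded below on vectors supported in $I$, the $\ell^1$ diameter of $\mathcal S(s)$ is $O(s)$. Hence the error is $O(\delta)$ in $\ell^1$, and the residuals decrease with every order below two, even if $A$ is compact.

The last two examples show that Theorem 3.1 can fail if $z_k$ is discarded or if (1) is dropped.

**Example 3.3** In $\mathbb R^4$, require the first two components to be nonnegative. Let $x_0=0$ and $\Theta(x)=A(x-x^*)$, where

$$A=\begin{pmatrix}2&-2&1&0\\1&1&0&\sqrt7\end{pmatrix},\qquad x^*=(0,5,-8,-11\sqrt7)^T=P\big(A^T(-8,-11)^T\big).$$

Then $\omega(\delta)=O(\sqrt\delta)$.

Apply the method of [19] with large trust-region radii and Cauchy decrease parameter $\beta_1\le1/5$. Since $AA^T=9I$, CG returns the minimum norm step in one iteration. The first two columns of $A$ form a matrix of norm $\sqrt8$, so the projected step multiplies the residual norm by at most $8/9$. It is therefore always accepted.

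The vector $d=(0,1,2,-1/\sqrt7)^T$ satisfies $Ad=0$ and $d^Tx^*=0$. The first unprojected iterate is $(-12,-4,-2,-8\sqrt7)^T$, so $d^Tx_1=4$. Later steps are orthogonal to $d$, and projections cannot decrease $d^Tx$. Thus $\|x_k-x^*\|\ge4/\|d\|>1$ for all $k\ge1$.

**Example 3.4** Let $\Theta(a,b)=a/(1+b)$ without constraints, $x^*=(0,0)$ and $x_0=(a_0,0)$ with $a_0>0$ small. Near $x^*$ the Jacobian is Lipschitz and has full row rank, and $\omega(\delta)=O(\sqrt\delta)$, but (1) fails.

Every step of Algorithm 2.2 is a positive multiple of $-J_k^T\Theta_k$ and therefore increases $b$. The first increase is at least $a_0^2/(4M^2)$, independently of $\delta$. Hence the final iterate does not approach $x^*$ as $\delta\to0$.
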